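# Lifting the Linearity Assumption from the Theory of Injective Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Injective flows fit a manifold and a density on it by adding a reconstruction term of weight $\beta$ to a likelihood. Sorrenson et al. (2024) solved this problem for linear models: if the data receive Gaussian noise of variance $\sigma^2$, every $\beta\ge 1/(2\sigma^2)$ gives PCA. We treat curved, non-Gaussian data and arbitrary model manifolds, with no bound on their curvature, reach, volume or topology. At $\beta=1/(2\sigma^2)$, every near-minimizer recovers the data manifold and the clean distribution with error $O(\sigma^2)$, and its curvature stays bounded in probability. At any other fixed multiple of this weight, larger or smaller, the manifold error has exact order $\sigma$. We also show that the rate $\sigma^2$ and its dependence on the optimization error are sharp.

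## 1 Introduction

A generative model with a bottleneck must decide where the data lie and how they are distributed there. Optimizing both at once is delicate, because the likelihood is evaluated on projected data and the model chooses the projection (Brehmer & Cranmer, 2020).

Sorrenson et al. (2024) describe two ways in which this goes wrong. The model manifold can cut across the data, or it can curl up and concentrate the projected points. Against the first problem they use noise and a reconstruction loss, and their Theorem C.4 characterizes the resulting optimum for linear models. Against the second they evaluate the encoder Jacobian at the data point instead of its reconstruction. They support this change by a geometric argument and experiments, and leave a full understanding of it open.

The linear theorem cannot settle the matter, since a linear model has no curvature. A nonlinear model can fold, wrinkle or split into sheets, and so make its reconstruction error arbitrarily small. We analyze the loss with all of these competitors present. As in the linear theorem, the loss is taken over the population and the autoencoder acts as the nearest-point projection.

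Our contributions are as follows:

- We write the off-manifold loss as a sum of KL divergences, which shows that it is bounded below (Section 4.1).
- We prove that near-minimizers recover a curved data manifold, its tangent spaces and its distribution. The position error is $O(\sigma^2)$ at $\beta=1/(2\sigma^2)$ and of order $\sigma$ at every other fixed multiple of it. The half-line of good weights in the linear theory thus shrinks to one point (Section 4.2).
- We identify two regimes in which the linear solution is globally optimal among all nonlinear models, with no small-noise assumption (Section 4.3).

## 2 Related work

**Theory of injective flows.** Joint training was made practical by Caterini et al. (2021) and Sorrenson et al. (2024). Puthawala et al. (2022) prove approximation results, which concern expressivity. Draxler et al. (2024) characterize the optima of the free-form loss without a bottleneck. Sorrenson et al. (2025) derive the bottleneck objective from a Laplace approximation that assumes small higher derivatives of the decoder, and prove optimality of a regularized variant for linear maps. Rafae & Landwehr (2026) study the surrogate gradients. We know of no earlier recovery theorem for nonlinear minimizers of the off-manifold loss.

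**Principal manifolds.** Reconstruction alone leads to principal curves, which have an outward bias of order $\sigma^2$ (Hastie & Stuetzle, 1989) and are saddle points (Duchamp & Stuetzle, 1996). Our competitors in Appendix D build on both observations. Known remedies include a mixture likelihood (Tibshirani, 1992), a different objective (Gerber & Whitaker, 2013) and roughness penalties (Meng & Perez, 2026). Kalinin (2026) describes a related folding instability in VAEs with too few latent dimensions.

**Manifold fitting.** Purpose-built estimators reach Hausdorff error $O(\sigma^2)$ from finite samples (Fefferman et al., 2019; Li & Yao, 2026). We show that a training loss already in use forces this order, in mean square, on all of its near-minimizers. Lemma B.1 is an integrated form, for non-uniform densities, of the score expansion of Li & Yao.

## 3 Background

**Notation.** Let $1\le d<D$ and $k=D-d$. Primes denote Jacobians, and $\operatorname{vol}$ is the product of the $d$ largest singular values. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_j$ for the $L^j$ norm of a random variable. Subspaces are identified with their orthogonal projections.

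**The off-manifold loss.** For an encoder $f$, decoder $g$ and latent density $p_Z$, the loss of Sorrenson et al. (2024, Appendix B.2) is
$$
\mathbb E\big[-\log p_Z(f(X))-\log\operatorname{vol}f'(X)+\beta|g(f(X))-X|^2\big].\tag{1}
$$

**The linear theorem.** Let $f(x)=Ax$ and $g(z)=A^\dagger z$, with $p_Z$ standard normal. Let $X$ be centered, with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$. Their Theorem C.4 states that the optimum spans $d$ eigenvectors with the smallest values of $\log\lambda_i-2\beta\lambda_i$. These are the top eigenvectors if $2\beta\lambda_D\ge1$, and the bottom ones if $2\beta\lambda_1\le1$.

**Nonlinear models.** A *model* is a pair $(M,q)$. Here $M\subset\mathbb R^D$ is a nonempty closed set that is an embedded $d$-dimensional $C^2$ manifold without boundary, and $q$ is a probability density on $M$. The manifold need not be compact or connected. With $\Pi$ the nearest-point projection onto $M$, put
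$$
\mathcal L_\beta(M,q)=\mathbb E\big[-\log q(\Pi X)-\log\operatorname{vol}\Pi'(X)+\beta|X-\Pi X|^2\big].\tag{2}
$$
If $g$ parameterizes $M$ up to a null set, $f=g^{-1}\circ\Pi$, and $q$ is the image of $p_Z$, then (2) equals (1) by the chain rule. For linear $g$ this is precisely the constraint $g=A^\dagger$. A model is *$\varepsilon$-optimal* if its loss is within $\varepsilon$ of the infimum over all models.

Some constraint linking $f$ to $g$ is necessary. For nonzero $e\in\ker A$ and $z\in\mathbb R^d$, the encoders $Ax+j^{-1}\sin(j^2\langle e,x\rangle)z$ drive (1) to $-\infty$ as $j\to\infty$.

We write $T_m$ and $N_m$ for the tangent and normal spaces of $M$. The shape operator is $S:n\mapsto S_n$, where $\langle S_nv,v\rangle=\langle \mathrm{II}(v,v),n\rangle$. The mean curvature vector $h$ is defined by $\langle h,n\rangle=\operatorname{tr}S_n$.

## 4 Optima of nonlinear injective flows

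### 4.1 Decomposing the loss

Fix $\sigma>0$ and define the normalized weight
$$b=2\beta\sigma^2 .$$
Let $r=X-\Pi X$ be the residual, $\mu$ the law of $\Pi X$, and $\nu_m$ the law of $r$ given $\Pi X=m$. Let $\gamma_m$ be the centered Gaussian of variance $\sigma^2$ on $N_m$, and put
$$
F(M)=\int \mathrm{KL}(\nu_m\|\gamma_m)\,d\mu(m).
$$

**Lemma 4.1.** *If $X$ has a density $p$, finite entropy and finite second moment, then*
$$
\mathcal L_\beta(M,q)=-\mathbb E\log p(X)-\tfrac k2\log(2\pi\sigma^2)+\mathrm{KL}(\mu\|q)+F(M)+\frac{b-1}{2\sigma^2}\,\mathbb E|r|^2 .
$$

Choosing $\sigma^2=1/(2\beta)$ shows that the loss is bounded below for every $\beta>0$. The term $\log\operatorname{vol}\Pi'$ is essential here. Without it, a shrinking sphere sends the loss to $-\infty$.

### 4.2 Recovering the data manifold

**Assumption.** The data are $X=Y+\sigma\xi$, where $\xi$ is standard normal in $\mathbb R^D$ and independent of $Y$.

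1. $Y$ lies on a smooth model manifold $M_*$. For some $R>0$, the projection $\Pi_*$ onto $M_*$ is single-valued and smooth within distance $R$ of $M_*$, with bounded derivatives of each positive order.
2. $Y$ has a $C^1$ density $\rho$ on $M_*$, with $\mathbb E|Y|^2<\infty$ and $\mathbb E|\nabla\log\rho(Y)|^4<\infty$.

This covers every smooth compact manifold without boundary carrying a positive $C^1$ density. It also covers Gaussian data on a subspace.

We measure errors in position, tangent space and generated distribution by
$$
e_{\rm pos}=\|\Pi X-\Pi_*X\|_2,\qquad
e_{\rm tan}=\|T_{\Pi X}M-T_{\Pi_*X}M_*\|_2,\qquad
e_{\rm gen}=\sup_\varphi\Big|\int_M\varphi\, q-\mathbb E\varphi(Y)\Big|,
$$
where $\varphi$ ranges over $1$-Lipschitz functions with $|\varphi|\le1$.

**Theorem 4.2.** *There are $c,C,\sigma_0>0$, depending only on $(M_*,\rho,D)$ and in part (b) also on $b$, such that the following hold for $\sigma\le\sigma_0$.*

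*(a) (Recovery.) Let $|b-1|\le\frac14$, $0\le\varepsilon\le1$ and $\kappa=\sigma+\varepsilon^{1/4}+|b-1|^{1/2}$. Every $\varepsilon$-optimal model satisfies*
$$
e_{\rm pos}\le C\sigma\kappa,\qquad e_{\rm tan}\le C\kappa,\qquad e_{\rm gen}\le C\kappa^2,\qquad \big\|\min\big(1,\sigma|S(\Pi X)|\big)\big\|_4\le C\kappa .
$$

*(b) (No other weight works.) Fix $b>0$ with $b\neq1$. Every $c$-optimal model satisfies $c\sigma\le e_{\rm pos}\le C\sigma$.*

*(c) (Sharpness.) Let $b=1$. If the mean curvature of $M_*$ at $Y$ is not almost surely zero, every $c\sigma^2$-optimal model has $e_{\rm pos}\ge c\sigma^2$. Whatever the mean curvature, for each $\varepsilon\in[C\sigma^4,1]$ some $\varepsilon$-optimal model has $e_{\rm pos}\ge c\sigma\varepsilon^{1/4}$.*

For $b=1$ and $\varepsilon\le\sigma^4$, part (a) gives $e_{\rm pos},e_{\rm gen}=O(\sigma^2)$ and $e_{\rm tan}=O(\sigma)$. It also gives $\mathbb P(|S(\Pi X)|>s)=O(s^{-4})$ for $s\le1/\sigma$, uniformly in $\sigma$. In this sense the off-manifold Jacobian does remove the curvature pathology.

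Part (b) holds even for Gaussian data on a subspace, where the linear theorem gives exact recovery for all $b\ge1$. Raising the weight then makes nonlinear models worse: their error is as large as the noise.

**Outline of the argument.** The following informal picture guides the proof. Take $\sigma=1$ and $M_*$ flat, and let $M$ be the graph of a small scalar function $u$. To leading order, $\nu_m$ has mean $-(u+\Delta u)$ and variance $1+|\nabla u|^2-|\nabla^2u|^2$.

The mean does not detect wrinkles of unit frequency, and the variance detects them only at second order. This explains the exponent $1/4$. For $b\ne1$, a wrinkle of a nearby frequency gains more from the last term in Lemma 4.1 than it loses in $F$.

A general model is not a graph. Appendix C therefore extracts regularity from the value of the loss, and then shows by integration by parts that the two moment conditions together force $u$ to be small.

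### 4.3 Linear solutions among nonlinear models

**Proposition 4.3.**

*(i) Let $Y$ be any random vector with finite second moment whose support has a $d$-dimensional affine hull. For $X=Y+\sigma\xi$, any $\sigma>0$ and $b=1$, this hull is the unique optimal model manifold.*

*(ii) Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $2\beta\lambda_1\le1$. The span of the bottom $d$ eigenvectors is an optimal model manifold.*

For Gaussian data, the low-weight failure found by the linear theorem is therefore a property of the loss itself. A more expressive decoder cannot achieve a lower value.

## 5 Conclusion

The off-manifold loss identifies a curved data manifold without any explicit regularizer. It does so with error below the noise level when the reconstruction weight matches the added noise, and at no other fixed ratio.

Several questions remain. Like the linear theorem, our results concern the population loss with an exact projection, and they do not describe the stop-gradient dynamics used in training. The latent dimension equals that of the data, and our constants depend on $D$. We do not claim that the exponent of $|b-1|$ in part (a) is optimal.

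## A Change of variables along normal cells

We use the classical tube coordinates (Weyl, 1939; Federer, 1959). The *cell* of $m\in M$ is
$$
C_m=\{n\in N_m:\ 2\langle n,m'-m\rangle\le|m'-m|^2\ \text{ for all }m'\in M\}.\tag{3}
$$
It consists of those $n$ for which $m$ is a nearest point to $m+n$. It is closed and convex, and it contains a neighborhood of $0$. Letting $m'\to m$ gives $\mathbb I-S_n\succeq0$ on $C_m$. An interior point has the form $\theta n_1$ with $n_1\in C_m$ and $0\le\theta<1$. At such a point $m$ is the unique nearest point and $\mathbb I-S_n\succ0$.

The map $(m,n)\mapsto m+n$ has Jacobian determinant $\det(\mathbb I-S_n)$. The cells cover $\mathbb R^D$ under this map, and boundaries of convex sets are null. By the area formula, almost every $x$ is $m+n$ with $n$ interior to $C_m$, and the densities satisfy
$$
\mu(m)\,\nu_m(n)=p(m+n)\det(\mathbb I-S_n)\,1_{C_m}(n).\tag{4}
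$$
Points close to such an $x$ have their nearest points close to $m$. The inverse function theorem then shows that $\Pi$ is $C^1$ near $x$, with
$$
\Pi'(x)=(\mathbb I-S_n)^{-1}T_m.\tag{5}
$$

*Proof of Lemma 4.1.* By (4) and (5),
$$
-\log q-\log\operatorname{vol}\Pi'+\frac{|n|^2}{2\sigma^2}=\log\frac\mu q+\log\frac{\nu_m}{\gamma_m}-\log p-\frac k2\log(2\pi\sigma^2).
$$
Take expectations, noting that $\mathbb E|r|^2<\infty$. ∎

*Proof of Proposition 4.3.* (i) The hull has $F=0$, so it is optimal. Conversely, $F(M)=0$ forces $C_m=N_m$ for some $m$. By (3), $M\subset m+T_m$. Since $M$ is open and closed in this plane, it equals the plane. Then $k\sigma^2=\mathbb E|r|^2=k\sigma^2+\mathbb E|N_m(Y-m)|^2$, so $M$ contains the support of $Y$.

(ii) Use Lemma 4.1 with $\sigma^2=1/(2\beta)$. As in needle decompositions (Klartag, 2017), the weight $\det(\mathbb I-S_n)1_{C_m}$ in (4) is log-concave. Multiplying a Gaussian density by a log-concave function does not increase its covariance (Brascamp & Lieb, 1976). By interlacing for the restriction of $\Sigma^{-1}$ to $N_m$, the $i$-th largest covariance eigenvalue $c_i$ of $\nu_m$ is therefore at most $\lambda_i$.

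The function $\phi(s)=\frac12(s-1-\log s)$ decreases on $(0,1]$, and Gaussians maximize entropy for a given covariance. Hence
$$
\mathrm{KL}(\nu_m\|\gamma_m)\ge\sum_{i\le k}\phi(c_i/\sigma^2)\ge\sum_{i\le k}\phi(\lambda_i/\sigma^2).
$$
The stated subspace attains this bound. ∎

## B The score of the noisy data

**Conventions.** From now on we divide all lengths by $\sigma$, unless stated otherwise. Thus $X=Y+\xi$, each $\gamma_m$ is standard, and $F$ is unchanged. Implied constants never depend on $\sigma$ or on the model, and $\sigma$ is small.

Put $L=R/(2\sigma)$, $\Omega=\{x:\operatorname{dist}(x,M_*)<L\}$ and $y(x)=x-\Pi_*x$. Note that $|y(X)|\le|\xi|$. On $\Omega$ the $j$-th derivative of $\Pi_*$ is $O(\sigma^{j-1})$.

For $x\in\Omega$, let $P(x)$ and $H(x)$ be the tangent projection and mean curvature vector of $M_*$ at $\Pi_*x$. On $M_*$ we have $\Pi_*'=P$, and $\Pi_*''$ restricted to tangent vectors is the second fundamental form $\mathrm{II}_*$. So for $j\ge0$ the $j$-th derivatives of $P$ and $H$ are $O(\sigma^j)$ and $O(\sigma^{j+1})$. We extend both to $\mathbb R^D$ by a cutoff, keeping these bounds.

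We write $O^*(s)$ for a quantity bounded by $Cs(1+|\xi|)^C$. When $|\xi|\ge L/4$, anything that is $O^*(1)$ is also $O^*(\sigma^j)$ for every $j$. Such estimates therefore only need checking for $|\xi|<L/4$.

We will use Pinsker's inequality and the entropy inequality
$$
\int\varphi\,d\nu\le \mathrm{KL}(\nu\|\gamma)+\log\int e^{\varphi}d\gamma.\tag{6}
$$
Put $K=(F+\sigma^4)^{1/4}$. Taking $\varphi=|n|^2/4$, and then $\varphi=\frac14|n|^21_{|n|\ge L/2}$, gives
$$
\int|n|^2d\nu_m\lesssim1+\mathrm{KL}(\nu_m\|\gamma_m),\qquad \mathbb E\big[|r|^2;\,|r|\ge L/2\big]\lesssim K^4.\tag{7}
$$

**Lemma B.1.** *We have $\nabla\log p=-y+\frac12H+t+w$, where $Pt=t$ and $Pw=0$ on $\Omega$, and $t=0$ off $\Omega$. For each $j\ge0$,*
$$\|(1+|y|)^jt\|_4\lesssim\sigma,\qquad\|(1+|y|)^jw\|_4\lesssim\sigma^2 .$$

*Proof.* Write $\mathbb E_x$ for expectation given $X=x$, and put $\Delta=Y-\Pi_*x$, so that $|\Delta|\le2|\xi|$. Differentiating the convolution gives $\nabla\log p=-y+\mathbb E_x\Delta$. Off $\Omega$ we have $|\xi|\ge L$, so $w=\mathbb E_xO^*(\sigma^2)$.

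For $x\in\Omega$ let $P=P(x)$, $t=\mathbb E_xP\Delta$ and $w=\mathbb E_x(\mathbb I-P)\Delta-\frac12H(x)$. Let $z=\nabla\log\rho(Y)$, which satisfies $\|z\|_4\lesssim\sigma$ in the present units. The conditional density of $Y$ is proportional to $\rho(Y)e^{-|x-Y|^2/2}$. For an affine vector field $V$, the divergence theorem on the complete manifold $M_*$ gives
$$
\mathbb E_x\big[\operatorname{tr}(P(Y)V')+\langle V,\,H(Y)+z+P(Y)\xi\rangle\big]=0 .
$$
Here $P(Y)=P+O^*(\sigma)$ and $P(Y)\xi=-P\Delta+O^*(\sigma)$. Constant fields yield $t=\mathbb E_x[z+O^*(\sigma)]$.

Next take $V=S^*_eP\Delta$, where $S^*_e=O(\sigma)$ is the shape operator of $M_*$ at $\Pi_*x$ in a unit normal direction $e$. This yields
$$
\mathbb E_x\,\mathrm{II}_*(P\Delta,P\Delta)=H(x)+\mathbb E_xO^*(\sigma^2+\sigma|z|).
$$
Expanding $Y=\Pi_*Y$ around $\Pi_*x$ gives $(\mathbb I-P)\Delta=\frac12\mathrm{II}_*(P\Delta,P\Delta)+O^*(\sigma^2)$. Hence $w=\mathbb E_xO^*(\sigma^2+\sigma|z|)$. The bounds follow from Jensen's inequality, $|y|\le|\xi|$, and the independence of $z$ and $\xi$. ∎

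We collect these errors in
$$
\eta=\sigma(1+|y|)^3+|t|+|w|^{1/2},\qquad \|(1+|y|)^j\eta\|_4\lesssim\sigma .
$$
For $m\in M\cap\Omega$, abbreviate $T=T_m$ and $N=N_m$. Define the offset, the tilt and the total deviation by
$$
u=y(m),\qquad\Theta=P(m)|_{N},\qquad a=|u|+|\Theta|+|S| .
$$
Since $T$ and $P(m)$ have equal rank, $T-P(m)$ and $\Theta$ have equal operator norm. In particular $|Nu-u|\le|\Theta||u|$.

**Lemma B.2.** *Let $m\in M\cap\Omega$, $n\in N$ and $x=m+n$. If $|u|+|n|<L$, then*
$$
y(x)=u+n-\Theta n+O\big(\sigma|\Theta||n|(|u|+|n|)\big),\tag{8}
$$
*and so $|y(x)-n|\lesssim a(1+|n|)$. For all $n\in N$, with $\eta=\eta(x)$,*
$$
n+N\nabla\log p(x)=-Nu+\tfrac12NH(m)+\Theta^\top\Theta n+O\big((1+|n|)^3\eta(|\Theta|+\eta)\big).\tag{9}
$$

*Proof.* With $o=\Pi_*m$, we have $x=o+n'+\Theta n$, where $n'=u+n-\Theta n$ is normal to $M_*$ at $o$. Thus $\Pi_*(o+n')=o$. On the segment from $o+n'$ to $x$ we have $\Pi_*'=P(m)+O(\sigma(|u|+|n|))$. Integrating gives (8).

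For (9), insert Lemma B.1 and use $N\Theta=\Theta^\top\Theta$. There are four error terms:

- The term $y-(u+n-\Theta n)$ is bounded by (8) if $|u|+|n|<L$. Otherwise it is $O(|u|+|n|)=O(\sigma^2(|u|+|n|)^3)$. In both cases we use $|u|\le|y(x)|+|n|$.
- We have $|H(x)-H(m)|\lesssim\sigma^2|n|$.
- We have $|Nt|=|NP(x)t|\lesssim(|\Theta|+\sigma|n|)|t|$.
- We have $|w|\le\eta^2$. ∎

## C A small loss forces a small deviation

Define
$$
\tau(m)^4=\mathrm{KL}(\nu_m\|\gamma_m)+\int\eta(m+n)^4\,d\nu_m(n).
$$
Then $\tau\ge\sigma$ and $\int\tau^4d\mu\lesssim K^4$. The total variation distance between $\nu_m$ and $\gamma_m$ is at most $\tau^2$.

### C.1 A single cell

**Lemma C.1.** *For each $\alpha\in(0,1]$ there is $\delta>0$ with the following property. If $\tau(m)\le\delta$, then $m\in\Omega$, the ball $\{|n|\le4\}$ lies in the interior of $C_m$, and $a\le\alpha$. Moreover, with constants independent of $\alpha$,*
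$$
|u+h|\lesssim\tau+a^2,\qquad|\Theta^\top\Theta-S^\top S|\lesssim\tau^2+\tau a+a^3.\tag{10}
$$

*Proof.* Suppose a point of the ball is not interior to the convex set $C_m$. Then $\nu_m$ vanishes on a half-space whose Gaussian measure is bounded below, which is impossible for small $\delta$. So the ball is interior, and $S_n$ has operator norm at most $|n|/4$.

The unit ball has $\nu_m$-measure bounded below, so $\eta\lesssim1$ somewhere on it. This gives $\operatorname{dist}(m,M_*)\lesssim\sigma^{-1/3}$, and hence $m\in\Omega$.

Let $\zeta$ be a smooth vector field supported in the unit ball of $N$. Integration by parts gives
$$
\int\Big\langle\nabla\log\frac{\nu_m}{\gamma_m},\zeta\Big\rangle d\nu_m=-\int(\operatorname{div}\zeta-\langle n,\zeta\rangle)\,d\nu_m=O_\zeta(\tau^2),
$$
because the middle integral vanishes for $\gamma_m$. By (4) and (9), on the unit ball this gradient equals $s_0(n)+O(\eta(|\Theta|+\eta))$, where
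$$
s_0(n)=-Nu+\tfrac12NH(m)+\Theta^\top\Theta n+\nabla_n\log\det(\mathbb I-S_n).
$$
Replacing $\nu_m$ by $\gamma_m$, we get $\int\langle s_0,\zeta\rangle d\gamma_m=O_\zeta(\tau^2(1+|Nu|)+\tau|\Theta|)$. Take $\zeta$ to be a radial bump times a unit vector. This shows $|Nu|\lesssim1$ for small $\delta$. Therefore
$$
\int\langle s_0,\zeta\rangle\,d\gamma_m=O_\zeta(\tau^2+\tau|\Theta|).\tag{11}
$$

To prove $a\le\alpha$, consider any sequence of noise levels, models and points with $\tau\to0$. Identify the normal and tangent spaces with $\mathbb R^k$ and $\mathbb R^d$. Along a subsequence, $Nu\to v$, $\Theta^\top\Theta\to\Gamma$, and $S$ converges. By (11), the limits satisfy
$$-v+\Gamma n+\nabla_n\log\det(\mathbb I-S_n)=0\quad\text{for }|n|<1.$$
Let $e$ be a unit vector and let $c_i$ be the eigenvalues of the limiting $S_e$. Then $\sum_ic_i/(1-sc_i)$ is affine in $s$. Its cubic coefficient is $\sum_ic_i^4$, so $S=0$. It follows that $\Gamma=0$ and $v=0$. Since $|Nu-u|\le|\Theta||u|$, also $u\to0$. Thus $a\to0$ along the subsequence, which proves that a suitable $\delta$ exists.

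Finally, on the unit ball,
$$
s_0(n)=-\big(Nu+h-\tfrac12NH\big)+(\Theta^\top\Theta-S^\top S)n+O(a^3).
$$
Test (11) with a radial bump times constant and linear fields. Both coefficients are then $O(\tau^2+\tau a+a^3)$. Since $|H|\lesssim\tau$ and $|Nu-u|\le a^2$, we obtain (10). ∎

### C.2 Combining the cells

Relations (10) alone allow the offset, tilt and curvature to balance one another. We now show that they cannot do so on most of $M$. Extending a map from a good set and charging the remainder to the energy is a standard device in regularity theory (Simon, 1983).

**Theorem C.2.** *For every model there is a set $G\subset M\cap\Omega$ on which $a\le1$ and $\tau\le1$, such that*
$$\mu(M\setminus G)+\int_Ga^4\,d\mu\lesssim K^4 .$$

*Proof.* Take a small $\alpha$, to be fixed at the end, and a small $\delta$ as in Lemma C.1. Let $G=\{\tau\le\delta\}$ and $J=(\int_Ga^4d\mu)^{1/4}$. In this proof only the constants $C_\delta\ge1$ depend on $\alpha$ or $\delta$. Markov's inequality gives $\mu(M\setminus G)\le C_\delta K^4$.

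*Step 1: Lipschitz extension.* Let $\mathcal G=\{m+n:m\in G,\ n\in N_m,\ |n|\le2\}$. For two of its points $x=m+n$ and $x'=m'+n'$, apply (3) to $2n$ and $2n'$. This gives $\langle x-x',m-m'\rangle\ge\frac12|m-m'|^2$, as in Federer (1959). So the residual $r(x)=x-\Pi x$ is $3$-Lipschitz and bounded by $2$ on $\mathcal G$. By Kirszbraun's theorem it extends to a map $\tilde r$ on $\mathbb R^D$ with the same bounds. Almost everywhere on $\mathcal G$ we have $\tilde r'=r'$.

Let $\mathcal B=\{|y|<1\}\setminus\mathcal G$. If $m\in G$ and $2<|n|<L/2$, Lemma B.2 gives $|y(m+n)|>1$ for small $\alpha$. By (7), therefore, $\mathbb P(X\in\mathcal B)\le C_\delta K^4$.

*Step 2: Pointwise relations.* Define
$$
U=\tfrac12(|\tilde r|^2-|y|^2),\qquad W=P\tilde r,\qquad B=PW'P .
$$
On $\mathcal G\cap\{|y|<1\}$ put $\bar a=a+\tau$ and $\bar e=a^2+\tau$, evaluated at $m=\Pi x$. Put $\bar a=\bar e=1$ on $\mathcal B$, and $\bar a=\bar e=0$ where $|y|\ge1$. We claim that almost everywhere on $\{|y|<1\}$,
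$$
\begin{gathered}
|U|+|W|+|B|\lesssim\bar a,\qquad P\nabla U=W+O(\bar e),\qquad B-B^\top=O(\bar e),\\
\operatorname{tr}B=-U+O(\bar e),\qquad\operatorname{tr}(B^2)=|W|^2+O(\bar a\bar e).
\end{gathered}\tag{12}
$$
On $\mathcal B$ this holds because all quantities are bounded. At $x=m+n\in\mathcal G$, equation (5) gives $r'=N-S_nT+O(a^2)$ and $\nabla U=r-y$. Also $P(x)=P(m)+O(\sigma)$ and $P(m)NP(m)=O(a^2)$. Together with (8), these give
$$
W=\Theta n+O(\sigma),\qquad U=-\langle u,n\rangle+O(a^2+\sigma),\qquad B=-S_nT+O(a^2+\sigma).
$$
Now (12) follows from (10).

Set $\mathsf A=\|\bar a\|_4$ and $\mathsf E=\sigma+\|\bar e\|_4$. By Step 1,
$$
\mathsf A\le J+C_\delta K,\qquad\mathsf E\le\alpha J+C_\delta K.\tag{13}
$$

*Step 3: Two integral identities.* Let $\chi$ be a smooth function of $|y|^2$ with values in $[0,1]$, equal to $1$ for $|y|\le\frac12$ and to $0$ for $|y|\ge1$. Write $\mathbb E_\chi[\,\cdot\,]=\mathbb E[\chi(X)\,\cdot\,]$. Differentiating $W=PW$ on $\Omega$ gives $(\mathbb I-P)W'=O(\sigma|W|)$. Since $W'$ is bounded,
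$$
\operatorname{div}W=\operatorname{tr}B+O(\sigma|W|),\quad \operatorname{tr}(W'^2)=\operatorname{tr}(B^2)+O(\sigma|W|),\quad W'W=BW+O(\sigma|W|^2).
$$
By Lemma B.1, the tangential part of $\nabla(\chi p)$ is $\chi pt$, and its normal part is $O(p(1+|w|))$.

Let $\Psi(U,W)$ be $C^1$ and positively homogeneous of degree three. The field $\chi p\Psi W$ lies in the Sobolev space $W^{1,1}(\mathbb R^D)$, so its divergence integrates to zero. By (12) and Hölder's inequality,
$$
\mathbb E_\chi\big[\partial_U\Psi\,|W|^2+\langle\partial_W\Psi,BW\rangle-U\Psi\big]=O(\mathsf E\mathsf A^3).\tag{14}
$$

For every $\varphi\in W^{1,1}(\mathbb R^D)$ we also have the Bochner-type identity
$$
\int\varphi\big(\operatorname{tr}(W'^2)-(\operatorname{div}W)^2\big)+\big\langle\nabla\varphi,\,W'W-(\operatorname{div}W)W\big\rangle\,dx=0 .
$$
For smooth $W$ the integrand is a divergence. The bounded Lipschitz case follows by mollification.

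Take $\varphi=\chi p|W|^2$. The term containing $\nabla(\chi p)$ is $O\big(p\bar a^3(|t|+\sigma+\sigma|w|)\big)$, which integrates to $O(\sigma\mathsf A^3)$. Applying (12) to the other terms gives
$$
\mathbb E_\chi\big[|W|^4-U^2|W|^2+2U\langle W,BW\rangle+2|BW|^2\big]=O(\mathsf E\mathsf A^3).
$$
The first three terms are exactly the integrand of (14) for $\Psi=U|W|^2$. Subtracting, we find
$$
\mathbb E_\chi|BW|^2\lesssim\mathsf E\mathsf A^3.\tag{15}
$$

*Step 4: Bounding the tilt.* Choose $\psi\in C_c^\infty(\mathbb R)$ that solves $\psi'(s)-s\psi(s)=1$ for $|s|\le2\sqrt d$. The function $\Psi=|W|^3\psi(U/|W|)$, set to zero at $W=0$, is admissible in (14). With $s=U/|W|$, equations (14) and (15) and Cauchy–Schwarz give
$$
\big|\mathbb E_\chi\big[|W|^4(\psi'(s)-s\psi(s))\big]\big|\lesssim\mathsf E\mathsf A^3+\mathsf E^{1/2}\mathsf A^{7/2}.
$$
Since $B$ has rank at most $d$, (12) implies
$$U^2\le d|B|^2+O(\bar a\bar e)=d|W|^2+O(\bar a\bar e).$$
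Where $|s|>2\sqrt d$, we therefore have $|W|^2\lesssim\bar a\bar e$, and so $|W|^4\lesssim\bar a^3\bar e$. Consequently,
$$
\mathbb E_\chi|W|^4\lesssim\mathsf E\mathsf A^3+\mathsf E^{1/2}\mathsf A^{7/2}.
$$

*Step 5: Absorbing the errors.* For small $\alpha$, (10) implies $a\lesssim|\Theta|+\tau$ on $G$. Indeed, the trace of the second relation bounds $|S|$, and the first then bounds $|u|$.

For $m\in G$ and $|n|\le\frac14$, we have $\chi=1$ and $W=\Theta n+O(\sigma)$. As $\nu_m$ is within $\delta^2$ of $\gamma_m$ in total variation, $\int_{|n|\le1/4}|\Theta n|^4d\nu_m\gtrsim|\Theta|^4$. Hence
$$
J^4\lesssim K^4+\mathsf E\mathsf A^3+\mathsf E^{1/2}\mathsf A^{7/2}.
$$
If $C_\delta K<\alpha J$, then (13) turns this into $J^4\le C\sqrt\alpha\,J^4$, with $0<J\le1$. Fixing $\alpha$ small excludes this case. Thus $J\le C_\delta K/\alpha$. ∎

**Corollary C.3.** *Every model satisfies*
$$
\|\Pi X-\Pi_*X\|_2\lesssim K+K^2,\qquad e_{\rm tan}\lesssim K,\qquad\|\min(1,|S(\Pi X)|)\|_4\lesssim K.
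$$

*Proof.* The last bound is immediate from Theorem C.2. Let $\mathcal A$ be the event that $\Pi X\in G$ and $|r|<L/2$. Then $\mathbb P(\mathcal A^c)\lesssim K^4$.

On $\mathcal A$, Lemma B.2 gives $|\Pi X-\Pi_*X|=|y-r|\lesssim a(1+|r|)$, and the tangent error is $O(a+\sigma|r|)$. By (7) and Theorem C.2, both have mean square $O(K^2)$ there.

On $\mathcal A^c$ the tangent error is bounded. We have $\mathbb E[|y|^2;\mathcal A^c]\lesssim K^2$ by Cauchy–Schwarz, and $\mathbb E[|r|^2;\mathcal A^c]\lesssim K^4$ by (7). ∎

## D Shifted and wrinkled manifolds

We use the logarithmic Sobolev inequality in the following form (Bakry & Émery, 1985; Bobkov & Ledoux, 2000). If a probability measure $\tilde\gamma$ has a log-concave density with respect to the standard Gaussian, then
$$2\,\mathrm{KL}(\nu\|\tilde\gamma)\le\int\Big|\nabla\log \frac{d\nu}{d\tilde\gamma}\Big|^2d\nu .$$

**Lemma D.1.** *If $C_m$ contains the centered ball of radius $1/\lambda$ and $\lambda$ is small, then*
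$$
\mathrm{KL}(\nu_m\|\gamma_m)\le\int|n+N\nabla\log p(m+n)-h|^2\,d\nu_m+C\lambda^4 .
$$

*Proof.* The weight $\varpi(n)=1_{C_m}\det(\mathbb I-S_n)e^{\operatorname{tr}S_n}$ is log-concave, with values in $[0,1]$. Since $S_n$ has operator norm at most $\lambda|n|$, we have $1-\varpi\lesssim\lambda^2|n|^2$. This follows by Taylor expansion for $|n|\le1/(2\lambda)$ and is trivial otherwise.

Let $\bar\varpi=\int\varpi\,d\gamma_m\ge\frac12$ and $\tilde\gamma=(\varpi/\bar\varpi)\gamma_m$. Applying (6) with reference measure $\tilde\gamma$ gives
$$
\mathrm{KL}(\nu_m\|\gamma_m)=\mathrm{KL}(\nu_m\|\tilde\gamma)+\int\log\frac{\varpi}{\bar\varpi}\,d\nu_m\le2\,\mathrm{KL}(\nu_m\|\tilde\gamma)+\log\int\Big(\frac{\varpi}{\bar\varpi}\Big)^2d\gamma_m .
$$
The last term is at most $4\operatorname{Var}_{\gamma_m}\varpi\lesssim\lambda^4$. By (4), $\nabla\log(d\nu_m/d\tilde\gamma)=n+N\nabla\log p-h$. The logarithmic Sobolev inequality completes the proof. ∎

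In the original units, choose smooth compactly supported maps $\Xi:\mathbb R^D\to\mathbb R^D$ and $\Lambda:\mathbb R^D\to\mathbb R$ with three properties:

- $\Xi$ is normal along $M_*$;
- the tangential gradient of $\Lambda$ has length one wherever $\Xi\neq0$ on $M_*$;
- $\mathbb E|\Xi(Y)|^2=1$.

For instance, work in a small patch where $\rho>0$, and let $\Lambda$ extend the geodesic distance to a nearby point outside the patch.

Return to the rescaled units. For a fixed frequency $\omega>0$ and an amplitude $\lambda\ge0$, define
$$
v(x)=\lambda\,\Xi(\sigma x)\cos\big(\omega\Lambda(\sigma x)/\sigma\big),\qquad V=v-\tfrac12H,\qquad M_\lambda=(\mathrm{id}+V)(M_*).
$$

**Lemma D.2.** *For small $\lambda$ and $\sigma$, the set $M_\lambda$ is a model manifold. If $\lambda=0$ or $\omega=1$, then $F(M_\lambda)\lesssim(\lambda+\sigma)^4$. For $\lambda\ge\sigma$ and any fixed $\omega$,*
$$
\begin{aligned}
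F(M_\lambda)&\le\tfrac12(1-\omega^2)^2\lambda^2+o(1)\lambda^2+O(\lambda^3),\\
\mathbb E|r|^2&=k+\tfrac12(1-\omega^2)\lambda^2+o(1)\lambda^2+O(\lambda^3+\sigma),
\end{aligned}
$$
*and $\|\Pi X-\Pi_*X\|_2\ge\lambda/2-C\sigma$. Here $o(1)\to0$ as $\sigma\to0$, uniformly in $\lambda$, and constants may depend on $\omega$.*

*Proof.* Put $\bar\lambda=\lambda+\sigma$ and $\Phi=\mathrm{id}+V$. The maps $V,V',V''$ are $O(\bar\lambda)$. So $\Phi$ is a bi-Lipschitz diffeomorphism and $M_\lambda$ is a model manifold.

For $o,o_1\in M_*$, the vector $o_1-o$ is tangent at $o$ up to $O(\sigma|o_1-o|^2)$. Hence $m=\Phi(o)$ and $m_1=\Phi(o_1)$ satisfy $|N_m(m_1-m)|\lesssim\bar\lambda|m_1-m|^2$. By (3), every cell contains a ball of radius $c/\bar\lambda$.

Since $V(o)$ is normal, $\Pi_*m=o$ and $u=V(o)$. Also $|\Theta|\lesssim\bar\lambda$. Let $e_i$ be an orthonormal basis of $T_oM_*$. Its image under $\Phi'$ is orthonormal up to $O(\bar\lambda)$, and
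$$\mathrm{II}(\Phi'e_i,\Phi'e_j)=N\big[V''(e_i,e_j)+\Phi'\,\mathrm{II}_*(e_i,e_j)\big].$$
We have $\sum_iV''(e_i,e_i)=-\omega^2v+O(\bar\lambda^2)$. Thus $h=N(H-\omega^2v)+O(\bar\lambda^2)$, and
$$
Nu+h-\tfrac12NH=(1-\omega^2)Nv(o)+O(\bar\lambda^2).
$$
Now let $m=\Pi X$ and $n=r$, so that $|n|\le|y|+C\bar\lambda$. Lemma D.1, equation (9) and the moment bounds on $\eta$ give
$$
\sqrt{F(M_\lambda)}\le|1-\omega^2|\,\|v(o)\|_2+C\bar\lambda^2.\tag{16}
$$
This proves the first claim.

Suppose $\lambda\ge\sigma$. Put $o'=\Pi_*X$ and $\ell=P(o')v'(o')^\top y$. By (8), $o-o'=-\Theta n+O^*(\sigma)$ and $n=y+O^*(\lambda)$. Since $n$ is orthogonal to $\Phi'(o)T_oM_*$,
$$
\Theta n=-P(o)V'(o)^\top n=-\ell+O^*(\lambda^2).
$$
Taylor expansion then gives $v(o)=v(o')+O^*(\lambda^2)$ and $u=v(o')+v'(o')\ell+O^*(\lambda^3+\sigma)$. Using (8) again, together with $\langle y,v'(o')\ell\rangle=|\ell|^2$, we get
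$$
|n|^2=|y-u|^2+|\Theta n|^2+O^*(\sigma)=|y-v(o')|^2-|\ell|^2+O^*(\lambda^3+\sigma).\tag{17}
$$

Expanding $\Pi_*$ at $Y$ gives $o'=Y+P(Y)\xi+O^*(\sigma)$ and $y=\xi^\perp+O^*(\sigma)$, where $\xi^\perp=(\mathbb I-P(Y))\xi$. Evaluate $\Xi$ and $\Lambda$ at $\sigma Y$, and put $\vartheta=\omega\Lambda/\sigma+\omega\langle\nabla\Lambda,P(Y)\xi\rangle$. Then
$$
v(o')=\lambda\Xi\cos\vartheta+O^*(\lambda\sigma),\qquad|\ell|=\lambda\omega\,|\langle\Xi,\xi^\perp\rangle\sin\vartheta|+O^*(\lambda\sigma).
$$
Given $Y$, the variables $\vartheta$ and $\xi^\perp$ are independent. Moreover,
$$\mathbb E\big[|\Xi|^2e^{2i\vartheta}\big]=e^{-2\omega^2}\,\mathbb E\big[|\Xi|^2e^{2i\omega\Lambda/\sigma}\big]\to0 .$$
This follows from the coarea formula and the Riemann–Lebesgue lemma, because the law of $\sigma Y$ is fixed.

Thus $\cos^2\vartheta$ and $\sin^2\vartheta$ both average to $\frac12+o(1)$ against $|\Xi|^2$. In particular $\|v(o)\|_2^2=(\frac12+o(1))\lambda^2+O(\lambda^3)$. The two expansions now follow from (16) and (17). The last claim follows from $|\Pi X-\Pi_*X|\ge|u|\ge|v(o)|-C\sigma$. ∎

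## E Proof of Theorem 4.2

By Lemma 4.1, the loss differs by a model-independent constant from
$$
\mathcal E(M,q)=\mathrm{KL}(\mu\|q)+F(M)+\tfrac{b-1}2\big(\mathbb E|r|^2-k\big).
$$
We always equip $M_\lambda$ with its optimal density $q=\mu$. In the rescaled units, $e_{\rm pos}=\sigma\|\Pi X-\Pi_*X\|_2$.

**Part (a).** Apply (6) to $\pm(b-1)(|n|^2-k)$. For $|b-1|\le\frac14$ this gives $|b-1|\,\big|\mathbb E|r|^2-k\big|\le F+2k(b-1)^2$. Hence
$$
\mathrm{KL}(\mu\|q)+\tfrac12F-k(b-1)^2\le\mathcal E\le\mathrm{KL}(\mu\|q)+\tfrac32F+k(b-1)^2 .
$$
The shifted manifold $M_0$ has $F\lesssim\sigma^4$. Comparing with it, every $\varepsilon$-optimal model has $\mathrm{KL}(\mu\|q)+F\lesssim\kappa^4$. Corollary C.3 now gives the bounds on position, tangent spaces and curvature.

For $e_{\rm gen}$, return to the original units. For an admissible $\varphi$, Pinsker's inequality gives
$$
\Big|\int\varphi\,q-\mathbb E\varphi(\Pi_*X)\Big|\le\sqrt{2\,\mathrm{KL}(\mu\|q)}+e_{\rm pos}\lesssim\kappa^2 .
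$$
It remains to show $|\mathbb E\varphi(\Pi_*X)-\mathbb E\varphi(Y)|\lesssim\sigma^2$. At a cost of $O(\sigma^2)$, replace $\Pi_*$ by a Lipschitz map $\tilde\Pi$ that agrees with it within distance $R/2$ of $M_*$. Let $p_s$ be the density of $X_s=Y+\sqrt s\,\xi$. The heat equation gives
$$
\frac d{ds}\mathbb E\varphi(\tilde\Pi X_s)=-\tfrac12\mathbb E\big\langle\nabla(\varphi\circ\tilde\Pi),\nabla\log p_s\big\rangle(X_s).
$$
Inside the tube, the first gradient is bounded and tangential. By Lemma B.1 at noise level $\sqrt s$, the tangential score has mean norm $O(1)$. The region outside contributes $O\big(s^{-1/2}\mathbb E[|\xi|;\sqrt s|\xi|\ge R/2]\big)=O(1)$. Integrating over $0<s<\sigma^2$ proves the bound.

**Part (b).** Applying (6) to $(\frac12-\frac b4)|n|^2$ gives $\mathcal E\ge\frac b4\mathbb E|r|^2-C$. Also $\mathcal E(M_0,\mu)\le C$. So every $1$-optimal model has $\|r\|_2\lesssim1$, which proves the upper bound.

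For the lower bound, take $\omega^2=(3+b)/4$. By Lemma D.2,
$$
\limsup_{\sigma\to0}\mathcal E(M_\lambda,\mu)\le-\frac{(b-1)^2}{32}\lambda^2+C\lambda^3 .
$$
Fix $\lambda>0$ so small that the right side equals $-3c$ for some $c\in(0,1]$. For small $\sigma$, every $c$-optimal model then has $\mathcal E\le-c$.

The first two terms of $\mathcal E$ are nonnegative, so $\big|\mathbb E|r|^2-k\big|\ge2c/|b-1|$. On the other hand, $\mathbb E|y|^2\to k$. Therefore $\|\Pi X-\Pi_*X\|_2\ge\big|\|r\|_2-\|y\|_2\big|$ is bounded away from zero. Decreasing $c$ if necessary gives the claim.

**Part (c).** The field $\bar H=H/\sigma$ is bounded and $O(\sigma)$-Lipschitz. The number $\mathsf H=\mathbb E|\bar H(Y)|^2$ does not depend on $\sigma$.

Applying (6) to linear functions gives $|\int n\,d\nu_m|^2\le2\,\mathrm{KL}(\nu_m\|\gamma_m)$. Thus $\mathbb E\langle r,\bar H(\Pi X)\rangle=O(\sqrt F)$. Since $\Pi X-\Pi_*X=y-r$, every model satisfies
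$$
\mathbb E\langle\Pi X-\Pi_*X,\bar H(\Pi X)\rangle=\mathbb E\langle y,\bar H(\Pi_*X)\rangle+O\big(\sqrt F+\sigma\|\Pi X-\Pi_*X\|_2\big).\tag{18}
$$
The first term on the right does not depend on the model, so we can compute it using $M_0$. There (8) gives $\Pi X-\Pi_*X=-\frac12H(\Pi X)-\Theta n+O^*(\sigma^2)$, and $\Theta n$ is orthogonal to $H(\Pi X)$. The term therefore equals $-\frac12\sigma\mathsf H+O(\sigma^2)$.

An $\varepsilon$-optimal model has $F\le\varepsilon+C\sigma^4$. So (18) yields
$$
C\|\Pi X-\Pi_*X\|_2\ge\tfrac12\sigma\mathsf H-C(\sigma^2+\sqrt\varepsilon).
$$
If $\mathsf H>0$ and $\varepsilon\le c\sigma^2$ with $c$ small, this proves the first claim.

For the second claim, take $\omega=1$ and $\lambda=c_1\varepsilon^{1/4}$ with $c_1$ small. If $\varepsilon\ge C\sigma^4$ with $C$ large, Lemma D.2 gives $F(M_\lambda)\le\varepsilon$ and $\|\Pi X-\Pi_*X\|_2\ge\lambda/4$. Since $\mathcal E\ge0$ for all models when $b=1$, this model is $\varepsilon$-optimal. ∎
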